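# A SHARP BOUND FOR SIZED SYMMETRIC RANK-ONE UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sizing keeps the symmetric rank-one (SR1) update positive definite, and Wolkowicz's volume measure σ singles out two sizing factors. We determine how much any sizing can be guaranteed to reduce the error in the Hessian approximation. The error is the squared, scale invariant, Riemannian distance to an unknown positive definite matrix that satisfies the latest secant equation. Let $n\ge3$, and let $e^h>1$ be the least condition number of a scaled secant update. No sized SR1 update, even a randomized one, guarantees an expected reduction of more than $h^2/n$, although updates of unrestricted rank can guarantee $h^2/2$. Exactly one rule attains the bound: toss a fair coin between the two σ-optimal updates. For every deterministic sizing, the worst case increase is unbounded.

With a Wolfe line search and no safeguards, the coin tossing method almost surely drives every twice continuously differentiable convex function with a bounded level set to its minimum value. Almost surely, convergence to a minimizer with a positive definite, Hölder continuous Hessian is two-step Q-superlinear, provided the unit stepsize is tried first and the sufficient decrease constant is below 1/2. An example shows that two steps cannot be replaced by one.

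**Keywords:** Quasi-Newton Methods, Symmetric Rank-one Update, Sizing, Optimal Conditioning, Lower Bound, Martingale, Superlinear Convergence.

**Short Title:** A Bound for Sized SR1 Updates.

## 1 Introduction

This paper finds the limit of what sizing can guarantee for a rank-one update, and studies the one update that reaches this limit.

Quasi-Newton methods minimize a function $f\in C^2(\Re^n)$ with the help of a symmetric positive definite (s.p.d.) Hessian approximation $B_c=H_c^{-1}$. After a step $s$ with gradient difference $y$, it is replaced by an s.p.d. matrix $B_+$ with $B_+s=y$. As in [1], put
$$a=y^tH_cy,\qquad b=y^ts,\qquad c=s^tB_cs,$$
and assume $b>0$. We also need
$$\rho=\Big(1-\frac{b^2}{ac}\Big)^{\frac12},\qquad h=\log\frac{1+\rho}{1-\rho}. \tag{1.1}$$
A *sized SR1 update* is an s.p.d. SR1 update of $\frac1\alpha B_c$, for some $\alpha>0$. The two factors
$$\alpha_\pm=\frac cb(1\pm\rho) \tag{1.2}$$
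give the optimally conditioned updates of [2, 3].

Wolkowicz [1] derived these two updates from the smallest outer ellipsoid and the largest inner ellipsoid, i.e. from the measure $\sigma(X)=\lambda_1(X)/\det(X)^{1/n}$. Both minimize the condition number $\kappa=\lambda_1/\lambda_n$ of $H_cB_+$, and the minimum is $e^h$. He also found that their mean is a sized BFGS update. This raises three questions. Which of the two should be used? Would some other factor be better? Can a rank-one update inherit the good behaviour of the mean?

The measures in [1] compare $B_+$ with $B_c$. We compare both with the matrix that they are meant to approximate, the average Hessian along the step. When this matrix is s.p.d., the latest data tell us only that it lies in
$$\Omega=\{A \text{ s.p.d.}: As=y\}.$$
For a matrix $X$ with positive eigenvalues $\lambda_i$, define
$$\mu(X)=\min_{\beta>0}\sum_i\log^2(\beta\lambda_i)=\sum_i\log^2\lambda_i-\frac1n\log^2\det(X). \tag{1.3}$$
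Thus $\mu(A^{-1}B)$ is the squared Riemannian distance from $A$ to the nearest multiple of $B$. Like $\sigma$ and $\kappa$, this measure ignores scalar factors, and $\mu\ge\frac12\log^2\kappa$. The *guaranteed gain* of a possibly random update $B_+$ is
$$\Gamma(B_+)=\inf_{A\in\Omega}\big\{\mu(A^{-1}B_c)-\mathrm E\,\mu(A^{-1}B_+)\big\}. \tag{1.4}$$

Our first main result, for $n\ge3$ and $\rho>0$, is that $\Gamma\le h^2/n$ for all sized SR1 updates. Equality holds only for the *fair update*, which takes $\alpha_+$ and $\alpha_-$ with probability $\frac12$ each. Every deterministic sizing has $\Gamma=-\infty$. Without the rank restriction the best value is $h^2/2$, so the cost of rank one is exactly the factor $n/2$.

Our second main result is that the fair update, with a Wolfe line search, converges almost surely under the assumptions of Powell's theorem for BFGS [4]: $f$ is convex and has a bounded level set. Under the standard local assumptions of Theorem 5.2, the rate is two-step Q-superlinear.

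We know of no earlier global and superlinear convergence theorem for the unmodified σ-optimal updates. The analyses of SR1 type methods known to us need extra assumptions or modifications. Convergence of the matrices in [5] requires uniformly linearly independent steps. The $(n+1)$-step superlinear rate in [6] assumes that the matrices stay bounded and positive definite. The explicit rates in [7] are local, and use an initial matrix that dominates the Hessian together with a correction based on a known smoothness constant. Those in [8] use regularization. The randomized methods in [9, 10] sample directions and need extra Hessian-vector products. The fair update needs one random bit per iteration.

The closest work on sizing is that of Nocedal and Yuan [11], for a self-scaling BFGS method. They prove global convergence, and show that the directions approach Newton's direction while their lengths may be wrong. Theorems 5.2 and 6.1 have the same character. Global convergence cannot be taken for granted: DFP with Wolfe steps can fail on a uniformly convex function [12].

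Section 2 collects formulae for the sized updates. Section 3 proves the bound and identifies the optimal update. Section 4 shows that the losses of scale invariant deterministic rules, and of biased coins, can accumulate. Section 5 contains the convergence theorems, and Section 6 the example for the unit stepsize.

## 2 The Sized Rank-One Updates

Suppose that $\rho>0$, i.e. that $y$ and $B_cs$ are linearly independent. The sized SR1 updates are the s.p.d. matrices of the form
$$B_+=\frac1\alpha B(\alpha),\qquad B(\alpha)=B_c+\frac{(\alpha y-B_cs)(\alpha y-B_cs)^t}{\alpha b-c}. \tag{2.1}$$
We call $B(\alpha)$ the *resized* update and write $B^\pm=B(\alpha_\pm)$. The matrices $B^-$ and $B^+$ define the outer and inner ellipsoids of [1, Corollary 2.1]. Let
$$w=\frac cb\,y-B_cs.$$
Since $ac/b^2=1/(1-\rho^2)$, we have
$$w^ts=0,\qquad w^tH_cw=\frac{c\rho^2}{1-\rho^2},\qquad w^tH_cy=\frac{b\rho^2}{1-\rho^2}. \tag{2.2}$$

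**Lemma 2.1** *Let $\rho>0$ and $\alpha=\frac cb(1+u)$, where $u>-1$ and $u\neq0$. Then:*

*a) The resized update is*
$$B(\alpha)=B_c+\frac{wy^t+yw^t}{b}+\frac{ww^t}{cu}+\frac{cu}{b^2}\,yy^t. \tag{2.3}$$

*b) If $B(\alpha)$ is s.p.d., then $L=\log\det(H_cB(\alpha))$ has the sign of $u$, and $|L|\ge h$. Equality holds if and only if $u=\pm\rho$.*

*c) The matrices $B^\pm$ are s.p.d., and*
$$B^\pm=B_c+\frac{wy^t+yw^t}{b}\pm N,\qquad \det(B^\pm)=e^{\pm h}\det(B_c), \tag{2.4}$$
*where*
$$N=\frac{ww^t}{c\rho}+\frac{c\rho}{b^2}\,yy^t,\qquad \mathrm{trace}(H_cN)=\sinh h. \tag{2.5}$$

**Proof.** Substitute $\alpha y-B_cs=w+\frac{cu}{b}y$ and $\alpha b-c=cu$ into (2.1) to get a). The matrix $H_cB(\alpha)$ has $n-1$ unit eigenvalues. By taking the trace and using (2.2), we find that the remaining one is
$$\frac{1+\rho^2+u+\rho^2/u}{1-\rho^2}.$$
For $u>0$ this is at least $(1+\rho)^2/(1-\rho^2)=e^h$. For $u<0$ it is at most $(1-\rho)^2/(1-\rho^2)=e^{-h}$. In both cases equality holds exactly when $|u|=\rho$. This proves b) and (2.4). Finally, (2.2) gives $\mathrm{trace}(H_cN)=2\rho/(1-\rho^2)=\sinh h$. □

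If $\rho=0$, then $w=0$, and we put $N=0$, $B^\pm=B_c$ and $B_+=\frac bcB_c$. Since $N$ is positive semidefinite, (2.5) shows that $B^\pm$ then depend continuously on $(B_c,s,y)$.

We use two invariance properties. First, the change of variables $s\to Ts$, $y\to T^{-t}y$, $B_c\to T^{-t}B_cT^{-1}$ leaves $a,b,c$ unchanged, and transforms the updates and the members of $\Omega$ in the same way as $B_c$. So any one of these matrices may be taken to be $I$. We may also multiply $s$ and $y$ by a common factor. Second, multiplying $B_c$ by a positive scalar leaves $\rho$ unchanged and, for fixed $u$, multiplies (2.3) by that scalar. A sequence of sized updates can therefore be studied through the corresponding sequence of resized updates.

Formula (2.4) suggests the coin. If $A\in\Omega$, then $w^tA^{-1}y=w^ts=0$. So averaging over the two signs preserves both $\mathrm{trace}(A^{-1}B)$ and $\log\det(A^{-1}B)$. It therefore preserves $\psi(A^{-1}B)$, where $\psi(X)=\mathrm{trace}(X)-\log\det(X)$ is the measure of Byrd and Nocedal [13].

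## 3 The Γ-Optimal Update

We first bound the gain of the fair update from below.

**Proposition 3.1** *For every $A\in\Omega$ and $\tau\ge0$,*
$$\det(B^++\tau A)\det(B^-+\tau A)\le\det(B_c+\tau A)^2. \tag{3.1}$$
*Moreover,*
$$\tfrac12\mu(A^{-1}B^+)+\tfrac12\mu(A^{-1}B^-)\le\mu(A^{-1}B_c)-\frac{h^2}{n}. \tag{3.2}$$

**Proof.** We may assume that $\rho>0$, $A=I$, $y=s$ and $\|s\|=1$. Put
$$z=c+\tau,\qquad \delta=c\rho,\qquad r=s^t(B_c+\tau I)^{-1}s,\qquad m=\frac{zr-1}{\delta}.$$
Write $\alpha s-B_cs=(\alpha+\tau)s-(B_c+\tau I)s$. The formula for the determinant of a rank-one change gives
$$\frac{\det(B(\alpha)+\tau I)}{\det(B_c+\tau I)}=1+\frac{(\alpha+\tau)^2r-2(\alpha+\tau)+c+\tau}{\alpha-c}=\frac{(\alpha+\tau)\big((\alpha+\tau)r-1\big)}{\alpha-c}.$$
For $\alpha_\pm=c\pm\delta$ this equals $(z\pm\delta)(r\pm m)$. The product of the two values is
$$(z^2-\delta^2)(r^2-m^2)=(zr-\delta m)^2-(zm-\delta r)^2=1-(zm-\delta r)^2\le1.$$
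This proves (3.1).

For $\lambda>0$ we have
$$\log^2\lambda=\int_0^\infty\log\frac{(1+\tau\lambda)(1+\tau/\lambda)}{(1+\tau)^2}\,\frac{d\tau}{\tau}. \tag{3.3}$$
(Both sides vanish at $\lambda=1$, and both have derivative $2\log\lambda$ with respect to $\log\lambda$.) Sum the logarithm in the integrand over the eigenvalues of an s.p.d. matrix $B$. Apart from a term that depends only on $\tau$ and $n$, the result is
$$\log\det(B+\tau^{-1}I)+\log\det(B+\tau I)-\log\det(B).$$
Now compare the mean over $B=B^\pm$ with the value at $B_c$. The first two terms do not increase, by (3.1), and the third is unchanged, by (2.4). After integration, the mean of $\sum_i\log^2\lambda_i(B^\pm)$ is at most $\sum_i\log^2\lambda_i(B_c)$. By (2.4), the mean of $\log^2\det(B^\pm)$ is $\log^2\det(B_c)+h^2$. Now (3.2) follows from (1.3). □

We now show that no sizing does better, and that no other sizing does as well.

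**Theorem 3.1** *Suppose that $n\ge3$, $B_c$ is s.p.d., $b>0$ and $\rho>0$. Then:*

*a) Every random sized SR1 update satisfies $\Gamma(B_+)\le h^2/n$.*

*b) Equality holds if and only if $B_+$ is the fair update.*

*c) Every deterministic sized SR1 update has $\Gamma(B_+)=-\infty$. So does every choice between $\alpha_+$ and $\alpha_-$ with unequal probabilities.*

*d) The maximum of $\Gamma$ over all random $B_+\in\Omega$, with no restriction on the rank, is $h^2/2$.*

**Proof.** Let $B_c=I$ and $\Pi=\mathrm{span}\{s,y\}$. With respect to $\Pi\oplus\Pi^\perp$ we have $B(\alpha)=B(\alpha)_\Pi\oplus I$. Let $G=B^+_\Pi/\alpha_+$. Then $Gs=y$, and the eigenvalues of $G$ are $1/\alpha_+$ and $e^h/\alpha_+=1/\alpha_-$. For each real $\xi$ define
$$A_\xi=G\oplus\beta I\in\Omega,\qquad\text{where }\ 2\log\beta-\log\det(G)=\xi.$$
For a $2\times2$ block $X$ with positive eigenvalues, (1.3) gives
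$$\mu(X\oplus\beta^{-1}I)=\tfrac12\log^2\kappa(X)+\frac{n-2}{2n}\big(\log\det(X)+2\log\beta\big)^2.$$
Therefore, with $L$ as in Lemma 2.1,
$$\mu(A_\xi^{-1}B_c)=\frac{h^2}2+\frac{n-2}{2n}\xi^2,\qquad \mu(A_\xi^{-1}B_+)\ge\frac{n-2}{2n}(\xi+L)^2. \tag{3.4}$$
If $\mathrm EL^2=\infty$, then $\Gamma=-\infty$. Otherwise
$$\Gamma(B_+)\le\frac{h^2}{2}-\frac{n-2}{2n}\big(2\xi\,\mathrm EL+\mathrm EL^2\big)\qquad\text{for all real }\xi. \tag{3.5}$$
Taking $\xi=0$ and using $|L|\ge h$ proves a). Letting $\xi\to\pm\infty$ shows that $\Gamma=-\infty$ unless $\mathrm EL=0$. This proves c). Equality in a) requires both $\mathrm EL=0$ and $|L|=h$ almost surely, and by Lemma 2.1 b) this describes the fair update. Conversely, the fair update attains the bound by (3.2). This proves b).

Since $\mu(A_0^{-1}B_c)=h^2/2$, no update has $\Gamma>h^2/2$. We show that $B_+=A_0$ attains this value. Change variables so that $A_0=I$, $y=s$ and $\|s\|=1$. Then $B_c$ has the eigenvalues $\alpha_\pm$ on a plane containing $s$, and the eigenvalue $(\alpha_+\alpha_-)^{1/2}$ on the orthogonal complement. Since $s^tB_cs=c=(\alpha_++\alpha_-)/2$, the vector $s$ bisects a pair of unit eigenvectors for $\alpha_\pm$. Hence, for some unit vector $v\perp s$,
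$$\log B_c=\tfrac12\log(\alpha_+\alpha_-)I+Y,\qquad Y=\frac h2(sv^t+vs^t).$$
Every $A\in\Omega$ satisfies $(\log A)s=0$. So $Y$ is orthogonal to both $I$ and $\log A$ in the trace inner product. We now use the inequality
$$\|\log(A^{-\frac12}BA^{-\frac12})\|_F\ge\|\log B-\log A\|_F,$$
which holds for all s.p.d. $A,B$, see [14, Theorem 6.1.4]. Applied to the positive multiples of $B_c$, it gives
$$\mu(A^{-1}B_c)\ge\|Y\|_F^2+\min_{\ell\in\Re}\|\ell I-\log A\|_F^2=\frac{h^2}2+\mu(A^{-1}A_0).$$
This proves d). □

The update $A_0$ is not new. Its middle scaled eigenvalues equal $\sqrt{a/c}$, the self-dual scaling of Oren and Spedicato [15]. It is also the limit of the repeated arithmetic and harmonic means suggested in [1, Section 5]. Part c) includes the ordinary SR1 update whenever that update is s.p.d.

For a sequence of fair updates, let $\epsilon_0,\epsilon_1,\ldots$ be independent fair signs, where $\epsilon_k$ selects the update from $B_k$ to $B_{k+1}$. We always assume that $(s_k,y_k)$ is a function of $\epsilon_0,\ldots,\epsilon_{k-1}$. We write $\mathrm E_k$ for expectation conditional on these signs, and $h_k$ for the value of (1.1) at step $k$.

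**Corollary 3.1** *Let $A$ be s.p.d., let $s_k\neq0$ and $y_k=As_k$, and let the $B_k$ be generated by fair updates. Put $\mu_0=\mu(A^{-1}B_0)$. Then, for all $R>0$,*
$$\mathrm E\sum_{k\ge0}h_k^2\le n\mu_0,\qquad \mathrm{Prob}\Big\{\sup_k\log\kappa(A^{-1}B_k)\ge R\Big\}\le\frac{2\mu_0}{R^2}. \tag{3.6}$$

**Proof.** Summing (3.2) gives the first inequality. Moreover, $\mu(A^{-1}B_k)$ is a nonnegative supermartingale. The second inequality is its maximal inequality, combined with $\mu\ge\frac12\log^2\kappa$. □

**Example 3.1** The first bound in (3.6) is attained. Let $A=I$, and let $B_0$ have the eigenvalues $\lambda>1$ and $1$, with multiplicities $m$ and $n-m$. Choose unit eigenvectors $v_1$ for $\lambda$ and $v_2$ for $1$, and take $s=(v_1+v_2)/\sqrt2$. Then $\alpha_+=\lambda$, $\alpha_-=1$, $h=\log\lambda$, and
$$B^+=B_0+(\lambda-1)v_2v_2^t,\qquad B^-=B_0-(\lambda-1)v_1v_1^t.$$
If we repeat this choice, the multiplicity of the larger eigenvalue performs a simple random walk. It reaches $0$ or $n$ after $m(n-m)$ steps on average. Hence $\mathrm E\sum h_k^2=m(n-m)\log^2\lambda=n\mu_0$. For $m=n/2$, the condition number stays equal to $\lambda$ for $n^2/4$ updates on average.

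## 4 Deterioration for Other Sizings

When $\mathrm EL\neq0$, the loss in (3.5) is of first order in $L$, while the gain is of second order. We now show that such losses can accumulate on a single quadratic. We consider rules for which the parameter $u$ of Lemma 2.1 is a function of $\rho$. The eigenvalues of $H_cB(\alpha)$ depend only on $u$ and $\rho$, so this covers every sizing defined as the unique minimizer of a scale invariant measure of the eigenvalues of $H_cB_+$.

**Theorem 4.1** *Let $n\ge3$ and $\delta>0$. Suppose that either*

*(i) the sized SR1 updates use $u=u(\rho)$, for some fixed function on $(0,1)$; or*

*(ii) they use $\alpha_+$ with a fixed probability $p\ne\frac12$ and $\alpha_-$ otherwise, independently at each step.*

*Then there are $B_0$ with $\kappa(B_0)=1+\delta$ and steps $s_k$, each determined by $k$ and $B_k$, such that the updates with $y_k=s_k$ satisfy $\kappa(B_k)\to\infty$, almost surely in case (ii).*

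**Proof.** Take $B_0=\mathrm{diag}(1+\delta,1,\ldots,1)$ and unit vectors $s_k$ in the plane of the first two coordinates. The resized matrices have the form $X_k\oplus I$, with $X_k$ of order 2. In an orthonormal basis $s,v$ of the plane, write
$$X=\begin{bmatrix}c&m\\m&d\end{bmatrix},\qquad \omega(X)=\frac{\mathrm{trace}(X)}{2\det(X)^{1/2}}.$$
Then $\rho^2=m^2/(cd)$ and $w=-mv$. By (2.3), the next block is $X_+=\mathrm{diag}\big(c(1+u),\,d(1+\rho^2/u)\big)$. With $q=(1+u)/(1+\rho^2/u)$, we get
$$\omega(X)\sqrt{1-\rho^2}=\cosh\Big(\frac12\log\frac cd\Big),\qquad \omega(X_+)=\cosh\Big(\frac12\log\frac cd+\frac12\log q\Big).$$
In case (ii), $q=1$. In case (i), exchanging $s$ and $v$ changes the sign of $\log(c/d)$ and leaves $\rho$ and $q$ unchanged. So we can always arrange that
$$\omega(X_+)\ge\omega(X)\sqrt{1-\rho^2}.$$
As $s$ turns from an eigenvector of $X$ to a bisector of the two eigenvectors, $\rho$ takes every nonnegative value with $\omega(X)^2(1-\rho^2)\ge1$. By induction, we can realize any prescribed sequence $\rho_k>0$ for which
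$$\omega(X_0)^2\prod_k(1-\rho_k^2)\ge1. \tag{4.1}$$

Since $\omega(X_0)>1$, there are such sequences with $\sum\rho_k=\infty$. Choose $r_j>0$ with $\sum r_j$ small, and use each $r_j$ exactly $\lceil1/r_j\rceil$ times. In case (i), one of the sets $\{\rho:u(\rho)>0\}$ and $\{\rho:u(\rho)<0\}$ has $0$ in its closure, and we take all the $r_j$ from that set.

Now $\sum h_k=\infty$ and $\sum h_k^2<\infty$. In case (i), the increments of $\log\det(X_k)$ have one sign and modulus at least $h_k$. In case (ii), they are independent, with means $(2p-1)h_k$ and summable variances. In both cases $|\log\det(X_k)|\to\infty$. Since $X_k\oplus I$ has a unit eigenvalue, its condition number tends to infinity. □

Compare this with (3.6), which holds for every choice of steps. Note that the steps in Theorem 4.1 are chosen freely and do not come from a line search. The theorem does not cover rules that depend on the scale of $B_c$ or on earlier steps.

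## 5 Convergence of the Fair Update

Let $g_k=\nabla f(x_k)$. From any $x_0$ and any s.p.d. $B_0$, set
$$d_k=-H_kg_k,\qquad s_k=\gamma_kd_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k,$$
and let $B_{k+1}$ be the fair update of $B_k$, so that $B_{k+1}s_k=y_k$. The stepsize $\gamma_k>0$ is chosen before $\epsilon_k$ is drawn. It may be any value satisfying the Wolfe conditions
$$f(x_{k+1})\le f(x_k)+\zeta_1g_k^ts_k,\qquad g_{k+1}^ts_k\ge\zeta_2g_k^ts_k, \tag{5.1}$$
where $0<\zeta_1<\zeta_2<1$. Such values exist when $f$ is bounded below. The method stops if $g_k=0$, and statements about limits refer to runs that do not stop. With $p_k=-g_k^ts_k>0$, the conditions give
$$f(x_k)-f(x_{k+1})\ge\zeta_1p_k,\qquad b_k\ge(1-\zeta_2)p_k>0. \tag{5.2}$$

For a nonquadratic function, the term $(wy^t+yw^t)/b$ in (2.4) makes the trace drift. We shall see that the drift is small in comparison with the random term $\pm N$. It thus acts as a small bias of the coin. As in Kakutani's theorem on product measures [16], square summable biases turn out to be harmless. The only probabilistic tool needed is the following form of the theorem of Robbins and Siegmund [17].

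> Let $V_k,P_k,Q_k$ be finite, nonnegative functions of $\epsilon_0,\ldots,\epsilon_{k-1}$, with $\mathrm E_kV_{k+1}\le V_k+P_k-Q_k$. Then, almost surely on the event $\sum P_k<\infty$, the sequence $V_k$ has a finite limit and $\sum Q_k<\infty$.

Let $\theta_k$ be the angle between $s_k$ and $B_ks_k$, and let $\varphi_k$ be the angle between $s_k$ and $y_k$. Both lie in $[0,\pi/2)$. The next result does not involve $f$.

**Proposition 5.1** *Let the $B_k$ be generated by fair updates from any pairs $(s_k,y_k)$ with $b_k>0$. Then, almost surely on the event*
$$\sum_k\cos^2\theta_k\tan^2\varphi_k<\infty, \tag{5.3}$$
*we have $\sup_k\kappa(B_k)<\infty$ and $\sum_kh_k^2<\infty$.*

**Proof.** Let $M_0=B_0$, and let $M_{k+1}$ be the resized update (2.4) of $M_k$ with sign $\epsilon_k$. Then $M_k$ is a positive multiple of $B_k$. In this proof $c$, $w$ and $N$ are computed from $M_k$. Put
$$S_k=1+\mathrm{trace}(M_k),\quad D_k=\frac{2w_k^ty_k}{b_k},\quad \nu_k=\mathrm{trace}(N_k),\quad \eta_k=3\cos\theta_k\tan\varphi_k.$$
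Then $S_{k+1}=S_k+D_k+\epsilon_k\nu_k$. We claim that
$$|D_k|\le\eta_k\nu_k. \tag{5.4}$$

Drop the subscripts. If $\rho=0$, both sides vanish. Otherwise let $z=\frac cby$, so that
$$w=z-Ms\neq0,\qquad D=\frac{2w^tz}{c},\qquad \nu=\frac{\|w\|^2+\rho^2\|z\|^2}{c\rho}.$$
Since $w\perp s$, we have $|w^tz|\le\|w\|\|z\|\sin\varphi$. Hence
$$\frac{|D|}{\nu}\le\sin\varphi\,\frac{2\rho\|w\|\|z\|}{\|w\|^2+\rho^2\|z\|^2}\le\sin\varphi\,\min\Big\{1,\frac{2\|z\|}{\|w\|}\Big\}\le3\sin\varphi\,\frac{\|z\|}{\|Ms\|}.$$
For the last step, note that either $3\|z\|\ge\|Ms\|$ or $\|w\|\ge\frac23\|Ms\|$. Since $\|z\|/\|Ms\|=\cos\theta/\cos\varphi$, this proves (5.4).

Suppose that $\eta\le\frac12$. Using (5.4) and $2S\eta\nu\le4\eta^2S^2+\nu^2/4$, we get
$$(S+D)^2-\nu^2\le S^2(1+4\eta^2)-\tfrac12\nu^2.$$
Therefore
$$\mathrm E_k\log S_{k+1}=\tfrac12\log\big((S_k+D_k)^2-\nu_k^2\big)\le\log S_k+2\eta_k^2-\frac{\nu_k^2}{4S_k^2}. \tag{5.5}$$
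If $\eta_k>\frac12$, then (5.5) still holds with $2\eta_k^2$ replaced by some finite nonnegative function of the earlier signs. On the event (5.3) this happens only finitely often. We apply the Robbins-Siegmund theorem with $V_k=\log S_k$. Almost surely on (5.3), the $S_k$ are bounded and $\sum\nu_k^2<\infty$. By (5.4) and the Cauchy-Schwarz inequality, $\sum|D_k|<\infty$ as well.

Next, $\psi(M_k)\ge n$, and (2.4) gives
$$\mathrm E_k\psi(M_{k+1})=\psi(M_k)+D_k\le\psi(M_k)+|D_k|.$$
A second application shows that $\psi(M_k)$ is bounded, almost surely on (5.3). The eigenvalues of the $M_k$ then stay in a compact subset of $(0,\infty)$, so $\kappa(B_k)=\kappa(M_k)$ is bounded. Finally, (2.5) gives $\nu_k\ge\lambda_n(M_k)\sinh h_k$, and thus $\sum h_k^2<\infty$. □

(To apply the Proposition to our method, pad any run that stops with pairs for which $\rho=0$.)

**Theorem 5.1** *Suppose that $f\in C^2(\Re^n)$ is convex and that $\{x:f(x)\le f(x_0)\}$ is bounded. Then, almost surely, the method stops at a minimizer or $f(x_k)\to\min f$.*

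**Proof.** Let $\Lambda$ bound the norm of the Hessian on the level set. The average Hessian along $s_k$ is positive semidefinite, so $\|y_k\|^2\le\Lambda b_k$. Since $B_ks_k=-\gamma_kg_k$, we have $\cos\theta_k=p_k/(\|g_k\|\|s_k\|)$. By (5.2), $\sum p_k<\infty$ and
$$\|g_k\|^2\,\frac{\cos^2\theta_k}{\cos^2\varphi_k}=\frac{p_k^2\|y_k\|^2}{b_k^2}\le\frac{\Lambda\,p_k}{1-\zeta_2}.$$
On the event $\inf_k\|g_k\|>0$, it follows that (5.3) holds and that $\cos\theta_k\to0$. But $\cos\theta_k\ge1/\kappa(B_k)$. So, by Proposition 5.1, this event has probability zero.

By convexity, $f(x_k)-\min f$ is at most $\|g_k\|$ times the diameter of the level set. Since $f(x_k)$ decreases, the result follows. □

The local result does not need convexity.

**Theorem 5.2** *Let $f\in C^2(\Re^n)$ be bounded below. Let $x^*$ be a stationary point at which $\nabla^2f$ is s.p.d., and suppose that $\nabla^2f(x)-\nabla^2f(x^*)=O(\|x-x^*\|^q)$ as $x\to x^*$, for some $q\in(0,1]$. Then, almost surely on the event $x_k\to x^*$:*

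*a) $\sup_k\kappa(B_k)<\infty$ and $\sum_kh_k^2<\infty$.*

*b) If $g_{k+1}^ts_k/g_k^ts_k\to0$, then the convergence is Q-superlinear.*

*c) If $\zeta_1<\frac12$, and $\gamma_k=1$ whenever this value satisfies (5.1), then*
$$\sum_k\Big(\frac{\|x_{k+2}-x^*\|}{\|x_k-x^*\|}\Big)^2<\infty. \tag{5.6}$$
*In particular, the convergence is two-step Q-superlinear.*

**Proof.** Change variables so that $x^*=0$ and $\nabla^2f(0)=I$. Consider a run with $x_k\to0$, and let $k$ be large. Constants may depend on the run. Put $\Delta_k=f(x_k)-f(0)$. This equals $(\frac12+o(1))\|x_k\|^2$ and is decreasing. Hence
$$\|x_{k+1}\|\le2\|x_k\|,\qquad g_k=x_k+O(\|x_k\|^{1+q}),\qquad y_k=s_k+O(\|x_k\|^q\|s_k\|). \tag{5.7}$$
In particular, $\tan^2\varphi_k=O(\Delta_k^q)$ and $b_k\le2\|s_k\|^2$. By (5.2),
$$\|g_k\|^2\cos^2\theta_k=\frac{p_k^2}{\|s_k\|^2}\le\frac{2p_k}{1-\zeta_2}=O(\Delta_k-\Delta_{k+1}).$$
Using the concavity of the $q$-th power, we obtain
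$$\cos^2\theta_k\tan^2\varphi_k=O\big(\Delta_k^{q-1}(\Delta_k-\Delta_{k+1})\big)=O\big(\Delta_k^q-\Delta_{k+1}^q\big).$$
So (5.3) holds, and Proposition 5.1 gives a).

From now on consider a run for which a) holds. Let $r_k=g_k+(p_k/b_k)y_k$. With $c$ and $w$ computed from $B_k$, we have $c_k=\gamma_kp_k=\gamma_k^2\,g_k^tH_kg_k$ and $w_k=\gamma_kr_k$. By (2.2),
$$r_k^tH_kr_k=\frac{\rho_k^2}{1-\rho_k^2}\,g_k^tH_kg_k=\sinh^2(h_k/2)\,g_k^tH_kg_k.$$
Therefore
$$g_{k+1}=\Big(1-\frac{p_k}{b_k}\Big)y_k+r_k,\qquad r_k=O(h_k\|x_k\|). \tag{5.8}$$
Under the hypothesis of b), $p_k/b_k\to1$. Since $y_k=O(\|x_k\|)$ and $h_k\to0$, we get $g_{k+1}=o(\|x_k\|)$. This proves b).

For c), the matrices $H_{k+1}$ are bounded, by a), (5.7) and $H_{k+1}y_k=s_k$. The ratios $p_k/b_k$ are bounded by (5.2). The secant equation and (5.8) give
$$(H_{k+1}-I)g_{k+1}=\Big(1-\frac{p_k}{b_k}\Big)(s_k-y_k)+(H_{k+1}-I)r_k.$$
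Together with (5.7), this shows that, for some constant $C$,
$$\|x_{k+1}+d_{k+1}\|\le C\xi_k\|x_k\|,\qquad \xi_k=h_k+\|x_k\|^q. \tag{5.9}$$

As $x\to0$ and $\|x+d\|/\|x\|\to0$, we have
$$\frac{f(x+d)-f(x)}{\|x\|^2}\to-\frac12,\qquad\frac{\nabla f(x)^td}{\|x\|^2}\to-1,\qquad\frac{\nabla f(x+d)^td}{\|x\|^2}\to0.$$
Since $\zeta_1<\frac12$, there is $\delta>0$ such that the unit stepsize satisfies (5.1) whenever $0<\|x\|\le\delta$ and $\|x+d\|\le\delta\|x\|$.

If $\gamma_{k+1}=1$, then (5.9) gives $\|x_{k+2}\|\le C\xi_k\|x_k\|$. Otherwise $\delta\|x_{k+1}\|<C\xi_k\|x_k\|$, and (5.7) gives $\|x_{k+2}\|\le(2C/\delta)\xi_k\|x_k\|$. In both cases $\|x_{k+2}\|/\|x_k\|=O(\xi_k)$. Since $\xi_k\to0$, the $x_k$ decay at least geometrically. With a), this gives $\sum\xi_k^2<\infty$, and (5.6) follows. □

For a strongly convex $f$ whose Hessian is Hölder continuous at the minimizer, the two theorems combine. The conclusions of Theorem 5.2 then hold almost surely, from every $x_0$ and every s.p.d. $B_0$, unless the method stops at the minimizer.

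## 6 The Unit Stepsize

The volume argument in [1, Section 4] casts doubt on the unit stepsize for sized updates. Theorem 5.2 c) limits the harm to one step in two. We now show that this much harm does occur.

For $n=2$, the κ-optimal update is unique [1, Theorem 5.1]. It equals both σ-optimal updates, so the coin has no effect, and the example applies to every κ-optimal update. The alternation in it is of the kind found by Nocedal and Yuan [11] for their update. Interpolating prescribed gradients by disjoint bumps is a standard device, see e.g. [12].

**Theorem 6.1** *Let $0<\zeta_1<\frac12$ and $\zeta_1<\zeta_2<1$. There are a strongly convex $f\in C^\infty(\Re^2)$ with minimizer $0$, a point $x_0$ and an s.p.d. $B_0$ with the following property. With κ-optimal updates and unit stepsizes, (5.1) holds at every step and $x_k\to0$, but*
$$\inf_j\frac{\|x_{2j+1}\|}{\|x_{2j}\|}>0.$$

**Proof.** We first prescribe the iterates and gradients, with the values $f(x_k)=\frac12\|x_k\|^2$. Choose $\ell>0$ so small that
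$$|1-\lambda|<\min\{\tfrac12,\ \zeta_2,\ 1-2\zeta_1\}\qquad\text{whenever }|\log\lambda|\le2\ell. \tag{6.1}$$
We maintain the following at each even index $2j$. The point $x=x_{2j}$ is nonzero, $g_{2j}=x$, and $H_{2j}x=\lambda x$. Moreover, $\lambda$ and the other eigenvalue $\lambda'$ of $H_{2j}$ satisfy
$$|\log\lambda-(-1)^j\ell|+|\log\lambda'|<\ell/2. \tag{6.2}$$
To start, take $x_0=(1,0)^t$ and $H_0=\mathrm{diag}(e^\ell,1)$.

Use an orthonormal basis $v_1=x/\|x\|$, $v_2$. The unit step is $s=-\lambda x$, so $x_{2j+1}=(1-\lambda)x$. Prescribe
$$g_{2j+1}=x_{2j+1}+z_j,\qquad z_j=\delta(\sin\vartheta\,v_1+\cos\vartheta\,v_2),$$
where $\delta>0$ and $|\vartheta|\le\pi/4$ are still to be chosen. Then $y=s+z_j$, and
$$x_{2j+1}=-\frac{1-\lambda}{\lambda}s,\qquad g_{2j+1}=-\frac{1-\lambda}{\lambda}y+\frac1\lambda z_j.$$
By the secant equation, the next unit step leads to
$$x_{2j+2}=-\frac1\lambda H_{2j+1}z_j\ne0.$$
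Prescribe $g_{2j+2}=x_{2j+2}$.

Let $\delta\to0$. In the limit both secant pairs have $y=s$, parallel to $v_1$. By continuity of the update, $H_{2j+1}$ and $H_{2j+2}$ tend to $\mathrm{diag}(1,\lambda'/\lambda)$, uniformly in $\vartheta$. By (6.2), $\lambda'/\lambda\ne1$. So $H_{2j+2}$ has a unit eigenvector $v(\delta,\vartheta)$ that is continuous in $\vartheta$ and tends to $v_1$. Then
$$-\frac\lambda\delta\,v(\delta,\vartheta)^tx_{2j+2}\to\sin\vartheta,\qquad\text{uniformly in }\vartheta.$$
For every small $\delta$, the intermediate value theorem gives a $\vartheta$ at which the left side vanishes. With this choice, $x_{2j+2}$ is an eigenvector of $H_{2j+2}$, and the new pair of eigenvalues tends to $(\lambda'/\lambda,1)$. By the triangle inequality, (6.2) holds for $j+1$ when $\delta$ is small.

In the limit $\delta=0$, both steps satisfy (5.1) strictly. For the first step this follows from (6.1), and for the second from $\zeta_1<\frac12$. So (5.1) holds for small $\delta$. We may also require $\|x_{2j+2}\|\le\frac12\|x_{2j+1}\|$. By (6.1), the norms of the iterates then at least halve at every step.

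Let $\chi\in C^\infty(\Re^2)$ equal 1 near the origin and vanish outside the unit disc. With $R_j=\frac14\|x_{2j+1}\|$, define
$$f(x)=\tfrac12\|x\|^2+\sum_{j\ge0}\chi\Big(\frac{x-x_{2j+1}}{R_j}\Big)\,z_j^t(x-x_{2j+1}).$$
The supports of the terms are disjoint, and they contain neither $0$ nor any even iterate. Hence $f$ has the prescribed values and gradients. The radius $R_j$ is known before $z_j$ is chosen. We can therefore take $\delta$ so small at stage $j$ that all derivatives of the $j$-th term, of orders $0$ to $j+2$, have norm at most $2^{-j-2}$. Then $f\in C^\infty$, $\|\nabla^2f-I\|\le\frac12$ and $\nabla f(0)=0$. Finally, $\|x_{2j+1}\|/\|x_{2j}\|=|1-\lambda|\ge1-e^{-\ell/2}$, by (6.2). □
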